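# Coordinatewise bounds on optimal solutions in unimodular linear programming and Gomory–Johnson functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible solution of a unimodular linear program with integer data is known to have cost within $g$ of the optimum, where $0<g<1$. A rule replaces each of its coordinates by an interval that depends only on $g$ and on the value of that coordinate. We determine all rules for which the resulting box always contains an optimal solution. The minimal ones correspond exactly to the minimal Gomory–Johnson functions with right-hand side $1-g$ that are affine on $[1-g,1]$. As a consequence, $\lceil 1/g\rceil$ integral optimal solutions, and in general no fewer, realize all the single-coordinate roundings of Mizuno, Saigal and Orlin. The only minimal rule that holds on all box-integer polyhedra is the one given by Gomory's mixed integer cut. A pointed integral polyhedron obeys all the rules, for all $g$, if and only if it is box-totally dual integral.

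*Key words:* Linear programming, unimodular matrices, rounding, cut-generating functions, box-total dual integrality, interior point methods.

## 1. Introduction

Our subject is the linear program

$$\begin{aligned}\text{Minimize}\quad & c^{\mathrm T}x\\ \text{subject to}\quad & Ax=b,\quad x\ge 0,\end{aligned}$$

with $A$ unimodular and $b,c$ integral. Suppose that an interior point method has produced a feasible solution $x^0$ whose cost exceeds the optimum by at most $g$, where $0<g<1$.

Mizuno, Saigal and Orlin [14] drew two kinds of conclusions from such a point. The first concerns one coordinate at a time. For instance, if the fractional part of $x^0_j$ exceeds $g$, then some optimal solution has $j$th coordinate $\lceil x_j^0\rceil$, but that solution may change with $j$. The second provides one optimal solution for many coordinates, but it rounds only those that are closer than $(1-g)/(d+1)$ to an integer. Here $d$ is the dimension of the optimal face, which may be large and is usually unknown.

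We ask what each coordinate of $x^0$ can say about *one and the same* optimal solution when nothing is known about $d$. More precisely, for which assignments $t\mapsto I(t)$ of intervals is there always an optimal $x^*$ with $x^*_j\in I(x^0_j)$ for every $j$?

The answer comes from cutting plane theory, although the problem itself needs no cuts. The assignments that cannot be improved are exactly

$$I(t)=[\varphi(t-g),\ \varphi(t)],\qquad \varphi(t)=t+g\,\pi(t),$$

where $\pi$ is a minimal function of Gomory and Johnson [8] for the right-hand side $1-g$ and is affine on $[1-g,1]$ (Theorem 3). The convex combination argument of [14] yields one member of this family, the mixed integer cut of Gomory [7]. Every other member fails on some 0–1 polytope. One application (Corollary 6) is that, when the gap is below $\frac12$, there are *two* integral optimal solutions such that the nearest integer to each $x_j^0$ is the $j$th coordinate of at least one of them. No uniqueness assumption is needed.

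The closest earlier work is [14]. The error and proximity bounds of Hoffman [9] and of Cook, Gerards, Schrijver and Tardos [5], and their versions in terms of circuit imbalances [6], estimate the distance to a solution in a norm. Mehrotra and Ye [13] and Resende, Tsuchiya and Veiga [15] identify the optimal face from sufficiently advanced interior iterates. Combinations of a linear function and a Gomory–Johnson function were used by Köppe and Wang [12] to construct dual-feasible functions. To our knowledge, neither the classification of coordinatewise bounds nor their connection with cut-generating functions has been considered before.

Section 2 fixes the notation and states the known results that we use. Section 3 contains the theorems and their proofs, and Section 4 comments on their scope.

## 2. Notation and definitions

The primal and dual problems are

$$\text{(P)}\qquad \text{Minimize } c^{\mathrm T}x\quad\text{subject to } x\in G_x=\{x: Ax=b,\ x\ge0\},$$

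$$\text{(D)}\qquad \text{Maximize } b^{\mathrm T}y\quad\text{subject to } A^{\mathrm T}y+z=c,\ z\ge 0.$$

Every problem (P) below satisfies two assumptions.

**Assumption 1.** $A$ is an integral $m\times n$ matrix of rank $m$ whose $m\times m$ minors lie in $\{0,\pm1\}$, and $b$ and $c$ are integral.

**Assumption 2.** Both (P) and (D) are feasible.

We write $v^*$ for the optimal value and $S_x$ for the optimal face of (P). The *gap* of a feasible $x$ is $c^{\mathrm T}x-v^*$. It is at most $x^{\mathrm T}z$ for every dual feasible $(y,z)$. We also write $v^*$, and speak of the gap, when an integral $c$ is minimized over another polyhedron. The fractional part of $t$ is $\langle t\rangle=t-\lfloor t\rfloor$. The bound $g$ on the gap always satisfies $0<g<1$.

A *rule* is any function $\varphi:\mathbb R\to\mathbb R$. It associates with $x^0$ the box

$$-\varphi(-x^0_j)\le x_j\le\varphi(x_j^0)\qquad\text{for each } j. \tag{1}$$

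For $t>0$ the numbers $\varphi(t)$ and $\varphi(-t)$ can be chosen independently, so (1) covers every assignment of compact intervals to positive coordinates.

The rule is *$g$-valid* if, for every problem (P) and every $x^0\in G_x$ of gap at most $g$, some optimal solution satisfies (1). It is *$(g,d)$-valid* if this is so whenever $\dim S_x\le d$. A $g$-valid rule is *minimal* if no other $g$-valid rule lies pointwise below it. It is *extreme* if it is not the average of two distinct $g$-valid rules.

A rule *holds on a polyhedron $P$ at gap $g$* if, for every integral $c$ with a finite minimum over $P$ and every $x^0\in P$ of gap at most $g$, some minimizer satisfies (1).

A rational polyhedron is *integral* if every nonempty face contains an integral point. It is *box-integer* if its intersection with every box with integral bounds is integral. For a face $F$, let $\operatorname{lin}F$ be the subspace parallel to its affine hull. A subspace is *regular* if it is the kernel of a totally unimodular matrix. The *elementary vectors* of a subspace are its nonzero vectors of inclusionwise minimal support. We use the following facts.

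**(F1)** If $T$ is totally unimodular and $h,l,u$ are integral, then $\{x:Tx=h,\ l\le x\le u\}$ is integral. Infinite bounds are allowed [11].

**(F2)** A subspace is regular if and only if each of its elementary vectors is a multiple of a $\{0,\pm1\}$-vector. The orthogonal complement of a regular subspace is regular. These facts are classical; see [6, Section 3].

**(F3)** A rational polyhedron is box-totally dual integral (box-TDI) if and only if $\operatorname{lin}F$ is regular for every nonempty face $F$. This is a theorem of Chervet, Grappe and Robert [3], and the reader may take it as the definition.

For a basis $B$, the matrix $A_B^{-1}A=[I\ \ D]$ is totally unimodular and $A_B^{-1}b$ is integral [16, Chapter 19]. Hence $G_x$ is integral, box-integer and box-TDI. Problem (D) amounts to minimizing $(A_B^{-1}b)^{\mathrm T}z_B$ subject to $z_N-D^{\mathrm T}z_B=c_N-D^{\mathrm T}c_B$ and $z\ge0$. This has the form (P), so every valid rule applies to the dual slacks as well.

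Finally, let $0<f<1$. A function $\pi:\mathbb R\to[0,\infty)$ is a *Gomory–Johnson function for $f$* if $\sum_i\pi(t_i)\ge1$ for every finite sequence with $\sum_i t_i\in f+\mathbb Z$. Minimal and extreme functions are defined as for rules, and extreme functions are minimal.

**(F4)** A function $\pi\ge 0$ is a minimal Gomory–Johnson function for $f$ if and only if it vanishes on $\mathbb Z$, is subadditive, and satisfies $\pi(t)+\pi(f-t)=1$ for all $t$. Such a function has period 1 ([8]; see [1, Theorem 1.1]).

**(F5)** For $0<f\le\frac12$ and $k\ge2$, there is a continuous piecewise linear extreme function for $f$ that has exactly $k$ slopes and is affine on $[f,1]$ [1, Sections 2–4].

## 3. The main results

Lemma 1 shows that a box which misses the optimal face is cut off by an inequality with coefficients $0,\pm1$, and that no feasible point violates this inequality by more than its gap. Theorem 2 turns this into an arithmetic test for validity, and Theorem 3 describes the minimal rules. Corollary 4 shows how large the family is. Corollaries 5–7 give three sharp bounds.

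The last three theorems examine the hypotheses. Theorem 8 shows that restricting $x^0$ to the central path creates no new upper semicontinuous rules. Theorem 9 finds the rules that hold on all box-integer polyhedra, and Theorem 10 finds the pointed integral polyhedra on which all valid rules hold.

**Lemma 1.** *Let $P$ be an integral box-TDI polyhedron. Let the integral vector $c$ have minimum $v^*$ over $P$, with optimal face $F$. Let $Q=\{x:l\le x\le u\}$ be a nonempty box, with real or infinite bounds, that does not meet $F$. Then there are a nonzero $\sigma\in\{0,\pm1\}^n$ and an integer $\beta$ such that*

$$\sup_{x\in Q}\sigma^{\mathrm T}x<\beta\qquad\text{and}\qquad \sigma^{\mathrm T}x+(c^{\mathrm T}x-v^*)\ge\beta\quad\text{for all }x\in P. \tag{2}$$

For network flows this is a form of Hoffman's circulation theorem [10]. The general proof uses the box-integrality of the normal cones of $P$. That property is known [3, 4], and we include its short derivation.

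**Proof.** Since $Q$ and $F$ are disjoint nonempty polyhedra, there is a vector $a$ with $\sup_Q a^{\mathrm T}x<\min_F a^{\mathrm T}x$. The minimum is attained on a face of $P$, and hence at an integral point $v$. Let

$$C=\{w: v\text{ minimizes }w^{\mathrm T}x\text{ over }P\}.$$

By duality for $\min\{a^{\mathrm T}x:x\in P,\ c^{\mathrm T}x\le v^*\}$, we have $a+Kc\in C$ for all large $K$. After dividing $a$ by a large $K$, we may assume that $c+a\in C$ and $\|a\|_\infty\le1$.

Let $W$ be the box of all $w$ such that $w_j-c_j$ lies between $0$ and $\operatorname{sign}a_j$ for each $j$. Its bounds are integral. A vertex $w$ of $C\cap W$ lies in the relative interior of a face of $C$. The linear span of that face is $(\operatorname{lin}F')^\perp$ for some face $F'$ of $P$, and $w$ is then a vertex of $(\operatorname{lin}F')^\perp\cap W$. By (F1)–(F3), $w$ is integral.

Since $c+a\in C\cap W$, the vector $a$ is therefore a convex combination of vectors $\sigma$ satisfying

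$$c+\sigma\in C,\qquad \sigma_j\in\{0,\operatorname{sign}a_j\}\quad\text{for each }j.$$

Choose $y\in Q$ with $y_j=u_j$ where $a_j>0$ and $y_j=l_j$ where $a_j<0$. These bounds are finite because $a^{\mathrm T}x$ is bounded above on $Q$. For each of the vectors $\sigma$, the point $y$ maximizes $\sigma^{\mathrm T}x$ over $Q$.

As $a^{\mathrm T}(v-y)>0$, one of them has $\sigma^{\mathrm T}(v-y)>0$. Put $\beta=\sigma^{\mathrm T}v$. This gives the first part of (2), and $c+\sigma\in C$ gives the second. □

**Theorem 2.** *For a rule $\varphi$ and an integer $k\ge1$, consider the condition*

$$\varphi(t_1)+\dots+\varphi(t_k)\ \ge\ \lfloor t_1+\dots+t_k+g\rfloor\qquad\text{for all }t_1,\dots,t_k\in\mathbb R. \tag{3}$$

(a) *The rule is $g$-valid if and only if* (3) *holds for every $k$. In that case it holds at gap $g$ on every integral box-TDI polyhedron.*

(b) *A nondecreasing rule is $(g,d)$-valid if and only if* (3) *holds for every $k\le d+1$.*

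**Proof.** Assume (3) for all $k\le d+1$. Let $P$, $c$ and $F$ be as in Lemma 1, with $\dim F\le d$, and let $x^0\in P$ have gap at most $g$. The box (1) is the intersection of the half-spaces

$$\varepsilon x_j\le\varphi(\varepsilon x_j^0),\qquad \varepsilon=\pm1,\quad j=1,\dots,n.$$

Suppose that it misses $F$. By Helly's theorem in the affine hull of $F$, at most $d+1$ of these half-spaces already have an intersection $Q$ that misses $F$.

If $Q$ is empty, then $d\ge1$ and $\varphi(t)+\varphi(-t)<0$ for some $t$. This contradicts (3) for $k=2$.

Otherwise take $\sigma$ and $\beta$ from Lemma 1. Since $\sigma^{\mathrm T}x$ is bounded above on $Q$, each nonzero $\sigma_j$ corresponds to one of the chosen half-spaces. So $\sigma$ has at most $d+1$ nonzero entries, and

$$\sum_{j:\sigma_j\ne0}\varphi(\sigma_jx^0_j)=\sup_Q\sigma^{\mathrm T}x<\beta\le\sum_{j:\sigma_j\ne0}\sigma_jx_j^0+g.$$

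As $\beta$ is an integer, this also contradicts (3). We have proved sufficiency in (a) and (b), together with the last assertion of (a).

For necessity, fix $t_1,\dots,t_k$, and put $T=\sum_i t_i$ and $\beta=\lfloor T+g\rfloor$. Let $\sigma_i=1$ if $t_i\ge0$, and $\sigma_i=-1$ otherwise. The problem

$$\text{Minimize } s\quad\text{subject to}\quad\sum_{i=1}^k\sigma_ix_i+s-r=\beta,\qquad x,s,r\ge0 \tag{4}$$

has the feasible solution $x_i^0=|t_i|$, $s^0=\max(\beta-T,0)$, $r^0=\max(T-\beta,0)$, and $s^0\le g$. Its optimal value is an integer in $[0,g]$, so it is 0. An optimal solution in the box (1) gives

$$\beta\le\sum_i\sigma_ix_i^*\le\sum_i\varphi(t_i),$$

which completes (a).

In (b) the rule is nondecreasing. If $T>\beta$, we may therefore lower $t_1$ until $T=\beta$, which leaves $\beta$ unchanged. So we may assume $T\le\beta$ and omit $r$ from (4). The optimal face then has dimension at most $k-1\le d$, and the same argument applies. □

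In particular, the $g$-valid rules form a convex set, and problems with a single equation already decide which rules belong to it.

**Theorem 3.** *Every $g$-valid rule lies above a minimal one. For any rule $\varphi$, the following are equivalent.*

(a) *$\varphi$ is a minimal $g$-valid rule.*

(b) *For all real $s$ and $t$,*

$$\varphi(s+t)\le\varphi(s)+\varphi(t),\qquad\varphi(t+1)=\varphi(t)+1,\qquad\varphi=0\ \text{ on }[-g,0], \tag{5}$$

$$\varphi(t)+\varphi(-g-t)=0. \tag{6}$$

(c) *$\varphi(t)=t+g\pi(t)$, where $\pi$ is a minimal Gomory–Johnson function for $1-g$ that is affine on $[1-g,1]$.*

**Proof.** With Theorem 2 in hand, we can adapt Gomory and Johnson's proof of (F4).

A $g$-valid rule satisfies $\varphi(t)\ge\lfloor t+g\rfloor$. The pointwise infimum of a chain of such rules is therefore finite, and it satisfies (3). Zorn's lemma gives the first assertion. Taking $k$ equal terms in (3) and letting $k\to\infty$, we also see that every $g$-valid rule satisfies

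$$\varphi(t)\ge t. \tag{7}$$

Suppose that (5) holds. Then $\varphi(t-s)\le\varphi(t)+\varphi(-s)=\varphi(t)$ for $0\le s\le g$, so $\varphi$ is nondecreasing. With $T=\sum_it_i$ and $\beta=\lfloor T+g\rfloor$, we get

$$\sum_i\varphi(t_i)\ge\varphi(T)\ge\varphi(\beta-g)=\beta.$$

Thus (5) implies validity. If (6) holds too and $\psi\le\varphi$ is $g$-valid, then

$$0\le\psi(t)+\psi(-g-t)\le\varphi(t)+\varphi(-g-t)=0.$$

Hence $\psi=\varphi$, and (b) implies (a).

Now let $\varphi$ be minimal, and define

$$\psi(t)=\inf\Big\{N+\sum_{i=1}^k\varphi(t_i):\ k\ge0,\ N\in\mathbb Z,\ N+\sum_{i=1}^k t_i\ge t\Big\}.$$

By (3), we have $\lfloor t+g\rfloor\le\psi(t)\le\varphi(t)$. The function $\psi$ is subadditive and satisfies $\psi(t+1)=\psi(t)+1$. The choice $k=N=0$, with the lower bound just noted, shows that it vanishes on $[-g,0]$. So $\psi$ is $g$-valid, $\psi=\varphi$, and (5) holds.

By (3) and (7), the rule $\min\{\varphi(t),t+g\}$ is also $g$-valid. Minimality gives $\varphi(t)\le t+g$.

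The left side of (6) is nonnegative by (3). Suppose that $\eta=\varphi(a)+\varphi(-g-a)>0$ for some $a$. From $\varphi(-g-a)\le-a$ we obtain $\eta\le\varphi(a)-a\le g$. Form $\varphi'$ by lowering the single value $\varphi(a)$ by $\varepsilon=\eta^2/(2g)\le\eta/2$.

Consider a sequence with sum $T$ in which exactly $p\ge1$ terms equal $a$, and put $\beta=\lfloor T+g\rfloor$. If $p\ge2g/\eta$, then (7) gives

$$\sum_i\varphi'(t_i)\ge T+p(\eta-\varepsilon)\ge T+g\ge\beta.$$

If $p<2g/\eta$, then $p\varepsilon<\eta$, and (5) gives

$$\sum_i\varphi'(t_i)\ge\varphi(a)+\varphi(T-a)-\eta\ge\varphi(a)+\varphi(\beta-g-a)-\eta=\beta.$$

So $\varphi'$ is $g$-valid, contrary to minimality. This proves that (a) implies (b).

Finally, put $\pi(t)=(\varphi(t)-t)/g$. Conditions (5) and (6) say that $\pi$ is subadditive, has period 1, equals $-t/g$ on $[-g,0]$, and satisfies $\pi(t)+\pi(1-g-t)=1$. They imply $\pi\ge0$ by (7). The equivalence of (b) and (c) now follows from (F4). □

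By (6), a minimal rule assigns to $t$ the interval $[\varphi(t-g),\varphi(t)]$. Since $\pi$ is periodic, the length of this interval has mean exactly $g$ over a period. All minimal rules thus have the same average precision.

Here are three examples. Gomory's mixed integer function gives the minimal rule

$$\varphi_{\mathrm G}(t)=\lfloor t\rfloor+\min\Big\{1,\frac{\langle t\rangle}{1-g}\Big\}.$$

For a positive integer $q$ with $qg<1$, the *grid rule* $\lceil qt\rceil/q$ satisfies (3). Indeed, the left side of (3) is a multiple of $1/q$ that is at least $\beta-g>\beta-1/q$, where $\beta$ is the right side. This rule can also be obtained by applying the argument of [14] with $qb$ in place of $b$.

The third example is

$$\varphi(t)=\begin{cases}t+g/2&\text{if }0<\langle t\rangle<1-g,\\ \lceil t\rceil&\text{otherwise.}\end{cases}$$

If at least two terms in (3) are of the first kind, the left side is at least $\sum_it_i+g$. If none is, the left side is an integer that is at least $\sum_i t_i$. If only $t_1$ is, the right side is at most $\lfloor t_1\rfloor+\sum_{i>1}\lceil t_i\rceil$. So the rule is $g$-valid, and it is minimal because it satisfies (6). In particular, a single optimal solution has $|x^*_j-x^0_j|\le g/2$ for all $j$ such that $x^0_j$ is farther than $g$ from the integers.

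The next result shows that the family cannot be generated by averaging a finite list of rules.

**Corollary 4.** *For every $g\in(0,1)$ and every $k\ge2$, there is a continuous piecewise linear extreme $g$-valid rule with exactly $k$ slopes.*

**Proof.** Choose a positive integer $q$ with $\frac12\le qg<1$. Let $\pi$ be the function in (F5) for $f=1-qg$, and put

$$\psi(t)=t+qg\,\pi(t),\qquad \varphi(t)=\psi(qt)/q.$$

The rule $\psi$ satisfies (5) and (6) for $qg$. Hence $\varphi$ satisfies them for $g$, and it has $k$ slopes.

Suppose that $\varphi=(\varphi_1+\varphi_2)/2$ with both $\varphi_i$ being $g$-valid. By convexity and the minimality of $\varphi$, both are minimal. Since $\varphi(\pm1/q)=\pm1/q$, inequality (7) forces $\varphi_i(\pm1/q)=\pm1/q$. Subadditivity then gives $\varphi_i(t+1/q)=\varphi_i(t)+1/q$.

The rules $q\varphi_i(t/q)$ therefore satisfy (5) and (6) for $qg$. By Theorem 3, they come from Gomory–Johnson functions whose average is $\pi$. As $\pi$ is extreme, $\varphi_1=\varphi_2$. □

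We next return to the rounding theorems of [14]. Put

$$\theta=\frac{1-g}{d+1},\qquad\varphi_d(t)=\lfloor t+1-\theta\rfloor .$$

The rule $\varphi_d$ fixes every coordinate that is closer than $\theta$ to an integer, as in [14, Theorem 4]. Among nondecreasing integer-valued rules, that theorem is best possible.

**Corollary 5.** *A nondecreasing integer-valued rule $\varphi$ is $(g,d)$-valid if and only if $\varphi\ge\varphi_d$.*

**Proof.** We have $t<\varphi_d(t)+\theta$. For $k\le d+1$ it follows that $\sum_it_i+g<\sum_i\varphi_d(t_i)+1$, which gives (3).

Conversely, (3) implies $\varphi(t)\ge\lfloor t\rfloor$. If $\langle t\rangle\ge\theta$, then $d+1$ copies of $t$ give $(d+1)\varphi(t)\ge(d+1)\lfloor t\rfloor+1$. Hence $\varphi(t)\ge\lfloor t\rfloor+1$. □

The dependence on $d$ disappears if a bounded number of optimal solutions is allowed.

**Corollary 6.** *Let $x^0\in G_x$ have gap at most $g$.*

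(a) *There is a list of $\lceil1/g\rceil$ integral optimal solutions with the following property for every $j$. If $\langle x_j^0\rangle>g$, one of them has $j$th coordinate $\lceil x^0_j\rceil$. If $\langle x_j^0\rangle<1-g$, one of them has $j$th coordinate $\lfloor x_j^0\rfloor$. For every $g$, there is an instance in which no shorter list has this property.*

(b) *If $g<\frac12$, there is a list of two integral optimal solutions such that, for every $j$, each integer nearest to $x_j^0$ is the $j$th coordinate of one of them.*

**Proof.** Suppose that a $g$-valid rule takes values in $\frac1k\mathbb Z$ and satisfies $\varphi(t)\le\lceil t\rceil$. We first show that the box (1) contains the average of $k$ integral points of

$$R=\{x\in S_x:\lfloor x^0_j\rfloor\le x_j\le\lceil x^0_j\rceil\text{ for each }j\}.$$

The face $S_x$ is obtained by setting some variables to zero. So $R=\{x:Ax=b,\ l\le x\le u\}$ with $l,u$ integral. By validity and (F1), there is an integral $w\in kR$ such that $w/k$ satisfies (1).

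We now use the decomposition argument of Baum and Trotter [2]. The set

$$\{x\in R:\ w-(k-1)u\le x\le w-(k-1)l\}$$

contains $w/k$, so it contains an integral point $x^1$. Then $w-x^1\in(k-1)R$, and induction writes $w$ as a sum of $k$ integral points of $R$.

Part (b) follows by taking $k=2$ and the grid rule $\lceil2t\rceil/2$.

For (a), take $k=\lceil1/g\rceil$ and

$$\varphi(t)=\begin{cases}\lceil t\rceil-1/k&\text{if }0<\langle t\rangle<1-g,\\ \lceil t\rceil&\text{otherwise.}\end{cases}$$

To check (3), let $\beta$ be its right side, let $N=\sum_i\lceil t_i\rceil$, and let $p$ be the number of terms of the first kind. If $p=0$, then $\beta\le N$. If $p\ge1$, then

$$\beta<N-(p-1)g\le N-(p-1)/k.$$

Since $k\beta$ is an integer, $\beta\le N-p/k$. So the rule is $g$-valid.

The average of the $k$ solutions has $j$th coordinate below $\lceil x_j^0\rceil$ if $0<\langle x^0_j\rangle<1-g$, and above $\lfloor x_j^0\rfloor$ if $\langle x^0_j\rangle>g$. Integral coordinates of $x^0$ are constant on $R$. This proves the required property.

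For the last assertion of (a), minimize $s$ subject to $x_1+\dots+x_k-s=1$ and $x,s\ge0$. Take $s^0=g$ and $x_j^0=(1+g)/k$. Since $k\ge2$ and $(k-1)g<1$, we have $g<x_j^0<1$. An optimal solution has at most one coordinate equal to 1, so $k$ solutions are needed. □

We can also find the exact accuracy with which an optimal solution can be estimated coordinate by coordinate.

**Corollary 7.** *Let $k=\lceil1/g\rceil-1$. Consider the numbers $\delta$ for which some function $\rho:[0,\infty)\to\mathbb R$ has the following property: for every problem* (P) *and every $x^0\in G_x$ of gap at most $g$, some $x^*\in S_x$ satisfies $|x_j^*-\rho(x_j^0)|\le\delta$ for all $j$. The least such $\delta$ is $1/(2k)$.*

**Proof.** Since $kg<1$, the midpoints of the intervals of the grid rule $\lceil kt\rceil/k$ attain $1/(2k)$.

Conversely, given $\rho$ and $\delta$, put $\varphi(\pm t)=\delta\pm\rho(t)$ for $t>0$, and $\varphi(0)=\delta+|\rho(0)|$. This rule is $g$-valid. By (6), a minimal rule $\psi\le\varphi$ satisfies

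$$\psi(t)-\psi(t-g)=\psi(t)+\psi(-t)\le2\delta\qquad\text{for } t>0.$$

Summing over $t=g,2g,\dots,kg$ gives $2k\delta\ge\psi(kg)\ge\lfloor(k+1)g\rfloor\ge1$. □

Interior point methods supply dual slacks and well centered iterates, so one might expect better rules for their output. Call a feasible pair $x^0$, $(y^0,z^0)$ *central* if all the products $x_j^0z_j^0$ equal the same $\mu>0$.

**Theorem 8.** *Let $\psi:\mathbb R\times[0,\infty)\to\mathbb R$ be upper semicontinuous. Suppose that, for every problem* (P) *and every central pair with $(x^0)^{\mathrm T}z^0\le g$, some $x^*\in S_x$ satisfies*

$$-\psi(-x_j^0,z_j^0)\le x^*_j\le\psi(x^0_j,z_j^0)\qquad\text{for each }j.$$

*Then the rule $\psi(\cdot,0)$ is $g$-valid.*

**Proof.** If not, Theorem 2 gives $t_1,\dots,t_k$ and an integer $\beta$ with $\sum_i\psi(t_i,0)<\beta\le\sum_it_i+g$. By upper semicontinuity, we may increase the $t_i$ slightly to nonzero rationals so that both inequalities are strict. Choose a rational $s^0$ with

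$$\max\Big\{0,\ \beta-\sum_{i\le k}t_i\Big\}<s^0<g,$$

and put $t_{k+1}=\beta-s^0-\sum_{i\le k}t_i<0$.

For $i\le k+1$, let $\sigma_i=\operatorname{sign}t_i$. Choose an integer $U>\max_i|t_i|$ and positive integers $p_i,q_i$ with $|t_i|=Up_i/(p_i+q_i)$. Start from the problem

$$\text{Minimize } s\quad\text{subject to}\quad\sum_{i=1}^{k+1}\sigma_ix_i+s=\beta,\qquad x,s\ge0.$$

Add nonnegative variables of cost zero, each with its own defining equation, until there are in all $p_i$ variables equal to $x_i$, $q_i$ variables equal to $U-x_i$, and $M$ variables equal to $s$. The matrix arises from a $\pm1$ row by appending signed unit rows and then unit columns. It is therefore totally unimodular, and it has full row rank.

For $\mu=s^0/M$, the logarithmic barrier function is

$$\frac s\mu-M\log s-\sum_{i=1}^{k+1}\big(p_i\log x_i+q_i\log(U-x_i)\big).$$

Its unconstrained minimizer is $x_i=|t_i|$, $s=s^0$. This point satisfies the remaining equation, so it is the primal member of the central pair with parameter $\mu$.

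As $M\to\infty$, the duality gap $s^0\big(1+\sum_i(p_i+q_i)/M\big)$ tends to $s^0<g$, and the slacks $z^0_i=\mu/|t_i|$ tend to 0. For large $M$ the hypothesis therefore applies, and $\sum_{i\le k}\psi(t_i,z_i^0)<\beta$.

The optimal value is an integer in $[0,s^0]$, so every optimal solution has $s=0$. The optimal solution provided by the hypothesis satisfies

$$\beta\le\beta+x^*_{k+1}=\sum_{i\le k}\sigma_ix_i^*\le\sum_{i\le k}\psi(t_i,z^0_i)<\beta,$$

a contradiction. □

The rounding proofs in [14] express $x^0$ as a convex combination of integral feasible points in its unit cell. This is possible in every box-integer polyhedron. We now determine exactly which rules that property supports.

**Theorem 9.** *A rule $\varphi$ holds at gap $g$ on every box-integer polyhedron if and only if $\varphi\ge\varphi_{\mathrm G}$. Every minimal $g$-valid rule other than $\varphi_{\mathrm G}$ fails at gap $g$ on some 0–1 polytope.*

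**Proof.** Sufficiency follows the proof of [14, Theorem 1]. Write $x^0$ as a convex combination of integral feasible points between $\lfloor x^0\rfloor$ and $\lceil x^0\rceil$. The nonoptimal ones have gap at least 1, so their total weight is at most $g$. Let $x^*$ be the weighted mean of the optimal ones. Then

$$(1-g)(x_j^*-\lfloor x_j^0\rfloor)\le\langle x_j^0\rangle\qquad\text{and}\qquad x_j^*\le\lceil x_j^0\rceil,$$

so $x_j^*\le\varphi_{\mathrm G}(x_j^0)$. Changing signs gives the lower bound in (1).

For necessity, fix $t$ and put

$$\rho=\varphi_{\mathrm G}(t)-\lfloor t\rfloor,\qquad \lambda=\min\{g,1-\langle t\rangle\}.$$

Then $(1-\lambda)\rho=\langle t\rangle$. For a positive integer $q$, let $P_q\subset\mathbb R^q\times\mathbb R$ be the convex hull of $(0,1)$ and of all points $(y,0)$ with $y\in\{0,1\}^q$ and $\sum_jy_j\ge\lfloor\rho q\rfloor$. Minimize the last coordinate.

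By (F1), $P_q$ contains $(\rho,\dots,\rho,0)$. It therefore contains $(\langle t\rangle,\dots,\langle t\rangle,\lambda)$, which has gap $\lambda\le g$. Every optimal point has some $y_j\ge\lfloor\rho q\rfloor/q$. Translating the first $q$ coordinates by $\lfloor t\rfloor$ gives a box-integer polytope, and applying the rule to it gives

$$\varphi(t)\ge\lfloor t\rfloor+\lfloor\rho q\rfloor/q .$$

Letting $q\to\infty$ yields $\varphi(t)\ge\varphi_{\mathrm G}(t)$.

For a minimal rule the translation is unnecessary, by (5). A minimal rule that holds on all 0–1 polytopes therefore lies above the valid rule $\varphi_{\mathrm G}$, and so equals it. □

**Theorem 10.** *For a pointed integral polyhedron $P$, the following are equivalent.*

(a) *$P$ is box-TDI.*

(b) *For every $g\in(0,1)$, every $g$-valid rule holds on $P$ at gap $g$.*

(c) *For every positive integer $q$, the grid rule $\lceil qt\rceil/q$ holds on $P$ at gap $3/(4q)$.*

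Condition (c) is related to the characterization in [3] by box-integrality of the dilations of $P$. It asks only that certain grid cells meet the optimal face, and does not mention their vertices.

**Proof.** Theorem 2 shows that (a) implies (b), and (c) is a special case of (b). Assume (c). By (F3), it suffices to show that $L=\operatorname{lin}F$ is regular for every nonempty face $F$. We use induction on $\dim F$, the case of a vertex being trivial.

If $\dim F\ge1$, then $F$ has a facet $F'$, because $P$ is pointed. By induction, $L'=\operatorname{lin}F'$ is the kernel of a totally unimodular matrix $T$.

A basis of the lattice $L'\cap\mathbb Z^n$ extends by one vector $r$ to a basis of $L\cap\mathbb Z^n$, and then to a basis of $\mathbb Z^n$. So there is an integral $c$ that vanishes on $L'$ and has $c^{\mathrm T}r=1$. After changing the signs of $c$ and $r$ if necessary, $c$ is minimized over $F$ exactly on $F'$. Add to $c$ a large integral multiple of an integral vector that is minimized over $P$ exactly on $F$. This does not alter $c$ on $L$, and it makes $F'$ the optimal face over $P$.

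Let $h$ be an elementary vector of $L$. If $h\in L'$, then it is elementary in $L'$, and so it is a multiple of a $\{0,\pm1\}$-vector.

Otherwise scale $h$ so that $c^{\mathrm T}h=1$, and let $J$ be its support. Every vector of $L$ supported in $J$ is a multiple of $h$. Hence no nonzero vector of $L'$ is supported in $J$, which means that the columns of $T$ indexed by $J$ are independent. Since $h-r\in L'$, the vector $Th=Tr$ is integral. Total unimodularity now shows that $h$ is integral.

Take a rational point $y$ in the relative interior of $F'$. Choose $q$ such that $qy$ is integral, and so large that

$$x^0=y+\frac3{4q}\,h\in F.$$

The gap of $x^0$ is $3/(4q)$. By (c), some $x^*\in F'$ satisfies $\lfloor qx_j^0\rfloor\le qx^*_j\le\lceil qx_j^0\rceil$ for each $j$.

For $j\notin J$ this forces $x_j^*=y_j$. Thus $x^*-y$ is a vector of $L'$ supported in $J$, and $x^*=y$. It follows that $\frac34|h_j|=|qx_j^0-qx^*_j|<1$ for each $j$. As $h$ is integral, $h\in\{0,\pm1\}^n$. By (F2), $L$ is regular. □

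Pointedness cannot be dropped. Every valid rule holds on the line spanned by $(1,2)$, since an objective with a finite minimum is constant there. That line is not box-TDI.

## 4. Concluding remarks

By Theorem 2, the valid rules also apply to problems in inequality form with a totally unimodular matrix and integral data, with or without integral bounds on the variables. They apply equally to other integral box-TDI polyhedra, such as integral polymatroids. Corollary 6 uses integer decomposition as well, and we have proved it only for (P).

A rule asserts that a box contains an optimal solution, but it does not compute that solution. Different rules may require different solutions, since the pointwise minimum of two distinct minimal rules is never valid.

We have classified rules that read one primal coordinate or one dual slack. For upper semicontinuous rules that read the pair $(x_j^0,z_j^0)$, Theorem 8 shows that nothing is gained at $z_j^0=0$. Large slacks do carry further information, as [14, Theorem 6] shows, and we leave the classification of such two-variable rules open.
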